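\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\calA}{\mathcal{A}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ones}{\mathbf{1}}

\title{A One-Step Convergence Proof for\\ Inertial Best-Response Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note gives a simpler proof of a theorem of Swenson, Eksin, Kar and Ribeiro: in a weakly acyclic game whose pure Nash equilibria (NE) are strict, inertial best-response dynamics settle on a pure NE in finite expected time, provided that players learn to respond correctly to any profile that is repeated long enough. The proof exhibits a bounded quantity whose conditional expectation at least doubles in every round until play has settled. The theorem follows from a telescoping sum. Convergence of distributed fictitious play and of its joint strategy variant is then derived from one short lemma on linear recursions. An example clarifies what must be assumed about ties.
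\end{abstract}

\section{Introduction}\label{sec_intro}
Our subject is a group of agents who search for a pure-strategy Nash equilibrium (NE) of a finite game by best responding to possibly outdated estimates of one another's behavior.

Vehicles dividing a set of targets among themselves are a typical example \cite{AMS}. If they communicate only with their neighbors, news of a changed choice takes time to spread, and in the meantime other vehicles react to an assignment that no longer exists.

Swenson, Eksin, Kar and Ribeiro \cite{SEKR} showed that inertia overcomes this difficulty. Their main result \cite[Theorem~7]{SEKR} allows the estimates to depend on the whole history of play.\footnote{Statement numbers in \cite{SEKR} refer to the arXiv version. Statements 1--7 below are numbered to match it.} It asks only that they yield the correct best responses once a profile has been played $T$ times in a row. The proof has three stages. One lemma shows that a repeated equilibrium is absorbing. A second constructs an event, spanning many rounds, on which play follows an entire best-response path with a pause at each profile, and bounds its probability uniformly over histories. A result on repeated trials \cite{Williams} then turns this bound into a finite expected absorption time.

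Our contributions are as follows. (1) We prove the theorem by examining a single round. A timer is added to the distance from equilibrium, and an exponential of the sum is seen to be a Lyapunov function. The multi-round event, the product of its conditional probabilities and the repeated-trials result are all dispensed with, and no auxiliary lemma is used. (2) We replace the consensus estimates behind the two distributed algorithms of \cite{SEKR}, fictitious play (FP) and joint strategy FP (JSFP), by one short lemma. (3) We state the tie-breaking convention implicit in \cite{SEKR} and show that it cannot be dropped. The same example shows that the FP result of \cite{SEKR} needs an additional hypothesis.

The closest earlier work is the following. The proof in \cite{SEKR} is modeled on \cite[Theorem~6.2]{Young} and \cite[Theorem~3.1]{MAS}, and the elementary facts about a single round that we use are taken from that line of argument. The later proofs known to us keep its three stages: \cite{AE} treats random communication networks, and \cite[Theorem~11]{YHAPY} treats a memoryless satisficing process. The work \cite{PV} applies a drift argument to lazy better responses in network games, using the potential of the game itself. Distance to equilibrium is a known weak potential \cite{Kukushkin,Milchtaich}, and a bounded integer that falls with probability bounded below is the ``variant'' used to prove termination of probabilistic programs \cite[Lemma~2.7.1]{MM}. Exponential rescaling and the summing of drifts are classical \cite{Hajek,Foster}. What we add is a function that brings these devices to bear on dynamics with unbounded memory. None of the results just listed is invoked in our proof.

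Notation is fixed in Section~\ref{sec_prelims}, and the main theorem is proved in Section~\ref{sec_br}. Sections~\ref{sec_fp} and~\ref{sec_jsfp} apply it to distributed FP and JSFP, Section~\ref{sec_example} contains the example, and Section~\ref{sec_conclusion} concludes. The appendix is needed only for the applications.

\section{Preliminaries}\label{sec_prelims}
A game $\Gamma$ has players $1,\ldots,n$, finite action sets $\calA_i$, and utilities $u_i:\calA\to\R$, where $\calA:=\prod_i\calA_i$. For a profile $a\in\calA$, write $a_{-i}$ for the actions of the players other than $i$, and let
\[
BR_i(a_{-i}):=\arg\max_{b_i\in\calA_i}u_i(b_i,a_{-i}).
\]
The profile $a$ is a \emph{pure NE} if $a_i\in BR_i(a_{-i})$ for all $i$, and it is \emph{strict} if $BR_i(a_{-i})=\{a_i\}$ for all $i$. A \emph{best-response step} replaces $a$ by $(b_i,a_{-i})$, for some $i$ and some $b_i\in BR_i(a_{-i})$. A \emph{best-response path} is a succession of such steps. We call $\Gamma$ a \emph{potential game} if some function on $\calA$, the potential, changes under every unilateral deviation by the same amount as the deviator's utility.

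The game is played in rounds $t=1,2,\ldots$, and $a_t=(a_{1,t},\ldots,a_{n,t})$ is the profile of round $t$. The next assumption concerns only Sections~\ref{sec_fp} and~\ref{sec_jsfp}.

\begin{assumption}\label{a_graph}
Each player knows only her own utility function and actions. Between rounds she receives one message from each of her neighbors in a strongly connected graph $G$.
\end{assumption}

\section{Best-Response Dynamics}\label{sec_br}
Let $\calF_t$ be the $\sigma$-algebra generated by $a_1,\ldots,a_t$. After round $t$, player $i$ holds an estimate $\hat u_{i,t}:\calA_i\to\R$ of her payoffs, for instance her expected utility against a forecast of the others' strategies. Let
\[
B_{i,t}:=\arg\max_{b_i\in\calA_i}\hat u_{i,t}(b_i).
\]

\begin{algorithm}\label{alg_inertia}
Fix $\rho\in(0,1)$ and any initial profile $a_1$. Given $\calF_t$, the players choose their next actions independently. With probability $\rho$, player $i$ keeps $a_{i,t}$. With probability $1-\rho$ she \emph{revises}, and plays the element of $B_{i,t}$ selected by her tie-breaking rule.
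\end{algorithm}

\subsection{General Assumptions}
The following three assumptions are those of \cite{SEKR}.

\begin{assumption}\label{a_acyclic}
$\Gamma$ is weakly acyclic: from every profile, some best-response path leads to a pure NE.
\end{assumption}

\begin{assumption}\label{a_strict}
Every pure NE of $\Gamma$ is strict.
\end{assumption}

\begin{assumption}\label{a_meas}
Each estimate $\hat u_{i,t}$ is $\calF_t$-measurable.
\end{assumption}

Let $d(a)$ be the length of a shortest best-response path from $a$ to a pure NE. Then $d$ vanishes exactly at the pure NE, and at any other profile some best-response step lowers it. Any function $d:\calA\to\{0,\ldots,D\}$ with these two properties will serve equally well, and we call it a \emph{rank}.

\emph{Convention on ties.} A correctly informed player must have a chance of taking the step that lowers the rank. That is, for some rank $d$ and some $\gamma\in(0,1]$, each $a$ with $d(a)>0$ has a player $i=i(a)$ such that
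\begin{equation}\label{eq_ties}
\Prob\big(d(a_{i,t+1},a_{-i})<d(a)\,\big|\,\calF_t,\ i\text{ revises}\big)\geq\gamma
\end{equation}
whenever $a_t=a$ and $B_{i,t}=BR_i(a_{-i})$.

Under Assumption~\ref{a_acyclic} this is automatic if best responses are unique ($\gamma=1$), or if ties are broken uniformly at random ($\gamma=1/\max_i|\calA_i|$). No tie-breaking rule is specified in \cite{SEKR}, but the proof of Lemma~9 there gives each step of a chosen path probability at least $\rho^{n-1}(1-\rho)$, which amounts to \eqref{eq_ties} with $\gamma=1$. If ties may be broken arbitrarily, the theorem is false (Section~\ref{sec_example}).

\subsection{Inertial Best-Response Dynamics: Convergence Analysis}

\begin{condition}\label{cond}
There is an integer $T\geq1$ such that, whenever $t\geq T$ and $a_{t-T+1}=\cdots=a_t=a$, we have $B_{i,t}=BR_i(a_{-i})$ for all $i$.
\end{condition}

Let $\tau$ be the first round $t$ such that $a_t$ is a pure NE and $a_s=a_t$ for all $s\geq t$, with $\tau=\infty$ if there is none. The following is \cite[Theorem~7]{SEKR}, with an explicit bound.

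\begin{theorem}\label{thm_main}
Let play follow Algorithm~\ref{alg_inertia}, with ties broken as in \eqref{eq_ties}. Under Assumptions~\ref{a_acyclic}--\ref{a_meas} and Condition~\ref{cond},
\[
\E\tau\leq(2/\delta)^{K}<\infty,
\]
where $\delta:=\gamma(1-\rho)\rho^n$ and $K:=TD+T-1$. In particular, $a_t$ converges to a pure NE almost surely.
\end{theorem}

\begin{proof}
Run a timer $\ell_t$ that is set to $T-1$ when $t=1$ or $a_t\neq a_{t-1}$, and otherwise counts down: $\ell_t=\max\{\ell_{t-1}-1,0\}$. If $\ell_t=0$, the last $T$ profiles agree, so $B_{i,t}=BR_i(a_{-i,t})$ for all $i$. Put
\[
v_t:=T\,d(a_t)+\ell_t\in\{0,\ldots,K\}.
\]

If $v_t=0$, then $a_t$ is a strict NE and $B_{i,t}=\{a_{i,t}\}$ for all $i$. Hence $a_{t+1}=a_t$ and $v_{t+1}=0$, and so $\tau\leq t$.

If $v_t>0$, then $v_{t+1}\leq v_t-1$ with probability at least $\delta$, given $\calF_t$. When $\ell_t>0$, it suffices that nobody revises, which has probability $\rho^n$. When $\ell_t=0$, it suffices that player $i(a_t)$ alone revises and lowers $d$, since $Td$ then falls by at least $T$ while the timer rises by $T-1$. This has probability at least $\gamma(1-\rho)\rho^{n-1}$.

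Now let $\theta:=\delta/2$ and $V_t:=\theta^{v_t}\in[\theta^K,1]$. If $v_t=0$, then $V_{t+1}=V_t$. If $v_t>0$, we keep only the outcomes on which $v_t$ falls and obtain
\[
\E(V_{t+1}\mid\calF_t)\geq\delta\,\theta^{v_t-1}=2V_t\geq V_t+\theta^K.
\]
Therefore
\[
\E V_{t+1}-\E V_t\geq\theta^K\,\Prob(v_t>0)\geq\theta^K\,\Prob(\tau>t).
\]
Summed over $t\geq1$, the left side telescopes to at most $1-\theta^K$. Thus $\E\tau=1+\sum_{t\geq1}\Prob(\tau>t)\leq\theta^{-K}$.
\end{proof}

The following variant will be convenient in the applications.

\begin{remark}\label{rem_inclusion}
Call $\Gamma$ \emph{tie-insensitive} if it has a rank $d$ such that each $a$ with $d(a)>0$ has a player $i(a)$ \emph{all} of whose best responses lower $d$. For such a game, the proof holds with $\gamma=1$ under any tie-breaking rule, even if the equality in Condition~\ref{cond} is relaxed to
\begin{equation}\label{eq_inclusion}
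B_{i,t}\subseteq BR_i(a_{-i}).
\end{equation}
Indeed, \eqref{eq_inclusion} still forces $B_{i,t}=\{a_i\}$ at a strict NE, and at a profile of positive rank it forces any revision by $i(a)$ alone to lower $d$.

Weakly acyclic games with unique best responses are tie-insensitive. So are all potential games: let $d(a)$ be $0$ at a pure NE and otherwise the number of profiles of larger potential, and let $i(a)$ be any player who is not best responding.
\end{remark}

\section{Distributed Fictitious Play with Inertia}\label{sec_fp}

\subsection{Distributed FP Algorithm}
We recall Algorithm~10 of \cite{SEKR}. Let $\Psi(a_j)\in\R^{\calA_j}$ be the unit vector of the action $a_j$, and extend the utilities multilinearly to $\prod_j\R^{\calA_j}$. Fix $\alpha\in(0,1]$. For each $j$, let $W_j=(w^i_{j,k})_{i,k}$ be a matrix in which player $i$ gives weight only to herself and her neighbors. Player $j$ keeps a fading average $f_{j,t}$ of her own actions, and player $i$ keeps an estimate $\hat f^i_{j,t}$ of it.

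\begin{algorithm}\label{alg_fp}
\emph{Initialize.} Choose any $a_1$, and set $f_{j,1}=\Psi(a_{j,1})$ and $\hat f^i_{j,1}=w^i_{j,j}f_{j,1}$.

\emph{Iterate.} Choose $a_{t+1}$ as in Algorithm~\ref{alg_inertia}, with $\hat u_{i,t}=u_i(\cdot,\hat f^i_{-i,t})$. Then set
\begin{align*}
f_{j,t+1}&=(1-\alpha)f_{j,t}+\alpha\Psi(a_{j,t+1}),\\
\hat f^i_{j,t+1}&=\sum_k w^i_{j,k}\hat f^k_{j,t}+w^i_{j,j}(f_{j,t+1}-f_{j,t}).
\end{align*}
\end{algorithm}

\subsection{Distributed FP: Convergence Analysis}
The next result is \cite[Theorem~11]{SEKR}, with ``tie-insensitive'' in place of ``weakly acyclic.'' Section~\ref{sec_example} shows that weak acyclicity is not enough.

\begin{theorem}\label{thm_fp}
Let $\Gamma$ be tie-insensitive, and let Assumptions~\ref{a_graph} and~\ref{a_strict} hold. Suppose that each $W_j$ is row stochastic with $w^j_{j,j}=1$, and that its submatrix $P_j=(w^i_{j,k})_{i,k\neq j}$ is irreducible and has a row sum below $1$. Then Algorithm~\ref{alg_fp} converges to a pure NE almost surely, and $\E\tau<\infty$.
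\end{theorem}

\begin{proof}
Fix $j$ and $b\in\calA_j$. Let $x_t:=f_{j,t}(b)$ and $e_t:=(\hat f^i_{j,t}(b)-x_t)_{i\neq j}$. Since $w^j_{j,j}=1$, we have $\hat f^j_{j,t}=f_{j,t}$ for all $t$, and so
\[
\hat f^i_{j,t+1}(b)=\sum_{k\neq j}w^i_{j,k}\hat f^k_{j,t}(b)+w^i_{j,j}x_{t+1}.
\]
Subtracting $x_{t+1}$ gives
\[
e_{t+1}=P_je_t-P_j\ones\,(x_{t+1}-x_t).
\]
By irreducibility, every index of $P_j$ leads to a row with sum below $1$. Hence all row sums of $P_j^{n-1}$ are below $1$, and so is the spectral radius of $P_j$.

By Lemma~\ref{lem_track} in the appendix, $T$ repetitions of a profile $a$ bring every $\hat f^i_{j,t}$ as close to $\Psi(a_j)$ as we wish, for a suitable $T$ that does not depend on the history. The utilities are continuous and $\calA$ is finite, so for large $T$ an action that is suboptimal against $a_{-i}$ is also suboptimal against $\hat f^i_{-i,t}$. This is \eqref{eq_inclusion}, and Remark~\ref{rem_inclusion} applies.
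\end{proof}

\section{Distributed JSFP with Inertia}\label{sec_jsfp}

\subsection{Congestion Games}
In a congestion game, an action $a_i$ is a subset of the resources $\{1,\ldots,m\}$. Let $N(a_i)$ be its indicator vector, and let $N(a_{-i}):=\sum_{k\neq i}N(a_k)$ and $N(a):=\sum_kN(a_k)$. Given costs $c_r:\mathbb{N}\to\R$, the utility of player $i$ is $U(a_i,N(a_{-i}))$, where
\[
U(a_i,\nu):=-\sum_{r\in a_i}c_r(1+\nu_r).
\]
This is a potential game, with potential $-\sum_r\sum_{k=1}^{N_r(a)}c_r(k)$ \cite{Rosenthal}.

\subsection{Distributed JSFP Algorithm}
Let $W=(w^i_k)_{i,k}$ be a weight matrix conforming to $G$, and let $\Pi$ round each coordinate of a vector to a nearest nonnegative integer.

\begin{algorithm}\label{alg_jsfp}
\emph{Initialize.} Choose any $a_1$, and set $y^i_1=\zeta_{i,1}=N(a_{i,1})$.

\emph{Iterate.} Choose $a_{t+1}$ as in Algorithm~\ref{alg_inertia}, with $\hat u_{i,t}=U(\cdot,\Pi(ny^i_t-\zeta_{i,t}))$. Then set
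\begin{align*}
\zeta_{i,t+1}&=(1-\alpha)\zeta_{i,t}+\alpha N(a_{i,t}),\\
y^i_{t+1}&=\sum_kw^i_k\big(y^k_t+\zeta_{k,t+1}-\zeta_{k,t}\big).
\end{align*}
\end{algorithm}

This is Algorithm~14 of \cite{SEKR}, except for the factor $n$ in $\hat u_{i,t}$. The factor is needed because, with doubly stochastic weights, $y^i_t$ tracks the average of the $\zeta_{k,t}$, whereas the congestion is their sum.

\subsection{Distributed JSFP: Convergence Analysis}
With this normalization we recover \cite[Theorem~15]{SEKR}.

\begin{theorem}\label{thm_jsfp}
Let $\Gamma$ be a congestion game, and let Assumptions~\ref{a_graph} and~\ref{a_strict} hold. If $W$ is doubly stochastic, irreducible and aperiodic, then Algorithm~\ref{alg_jsfp} converges to a pure NE almost surely, and $\E\tau<\infty$.
\end{theorem}

\begin{proof}
Fix a resource $r$. Let $x_t:=(\zeta_{i,t}(r))_i$, $y_t:=(y^i_t(r))_i$ and $J:=\ones\ones^\top/n$. From $JW=J$ and $y_1=x_1$ we get $Jy_t=Jx_t$ for all $t$. As $(W-J)J=0$, the error $e_t:=y_t-Jx_t=(I-J)y_t$ satisfies
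\[
e_{t+1}=(W-J)(e_t+x_{t+1}-x_t).
\]
The powers of an irreducible, aperiodic, doubly stochastic matrix tend to $J$. Hence $(W-J)^k=W^k-J\to0$, and $W-J$ has spectral radius below $1$. Moreover,
\[
ny^i_t(r)-\zeta_{i,t}(r)=\sum_{k\neq i}x_t(k)+ne_t(i).
\]
By Lemma~\ref{lem_track} there is a $T$ such that, after $T$ repetitions of any profile $a$, the right side differs from $N_r(a_{-i})$ by less than $1/2$ for all $i$ and $r$. Rounding then returns $N(a_{-i})$ exactly. Thus Condition~\ref{cond} holds, and Remark~\ref{rem_inclusion} applies.
\end{proof}

\section{An Example with Ties}\label{sec_example}
Consider the two-player game
\[
\begin{array}{c|ccc}
 &1&2&3\\\hline
1&2,1&1,2&0,0\\
2&1,2&2,1&0,0\\
3&2,0&0,0&1,1
\end{array}
\]
in which the row player's payoff is listed first. Its only pure NE is $(3,3)$, which is strict. The game is weakly acyclic, because
\[
(1,1)\to(1,2)\to(2,2)\to(2,1)\to(3,1)\to(3,3)
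\]
is a best-response path and the other three profiles are one step from $(3,3)$. The only tie among best responses is between rows $1$ and $3$ against column $1$.

First let $\hat u_{i,t}=u_i(\cdot,a_{-i,t})$, so that Condition~\ref{cond} holds with $T=1$. If the tie is always resolved in favor of row $1$, play that starts in $\{1,2\}^2$ stays there forever. Hence \eqref{eq_ties} cannot be dropped from Theorem~\ref{thm_main}.

Next run Algorithm~\ref{alg_fp} from $a_1=(1,2)$, with $w^j_{j,j}=1$, $w^j_{j,i}=0$ and $w^i_{j,i}=w^i_{j,j}=1/2$ for $i\neq j$. These weights satisfy the hypotheses of Theorem~\ref{thm_fp}, and they give $\hat f^i_{j,t+1}=(\hat f^i_{j,t}+f_{j,t+1})/2$. As long as play has remained in $\{1,2\}^2$, both estimates are nonnegative, nonzero and supported on $\{1,2\}$, and the row player's estimate $q$ has $q_2>0$. Row $3$ then earns $2q_1$, less than the $2q_1+q_2$ earned by row $1$. Column $3$ earns $0$, while column $1$ earns a positive amount. By induction, neither player ever uses action $3$, whatever the tie-breaking rule, and normalizing the estimates would not change this. So \cite[Theorem~11]{SEKR} fails for this game. The reason is that nearly correct estimates give only the inclusion \eqref{eq_inclusion}, and not the equality in Condition~\ref{cond}.

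\section{Conclusion}\label{sec_conclusion}
The convergence theorem for inertial best-response dynamics follows from a one-round inequality for $\theta^{Td(a_t)+\ell_t}$. Although the estimates may have unbounded memory, this function depends only on the current profile and on how long it has been played. The resulting bound is exponential in $TD$, and we make no claim that it is sharp. The two distributed algorithms are covered by the same argument because their estimates are stable linear filters of the play.

\section*{Appendix}
\begin{lemma}\label{lem_track}
Let $\alpha\in(0,1]$, let $g:\calA\to\R^p$, and let $Q$ and $L$ be matrices, with $Q$ square and of spectral radius below $1$. Suppose that $(x_1,e_1)$ is a function of $a_1$ and that
\begin{align*}
x_{t+1}&=(1-\alpha)x_t+\alpha g(a'_t),\\
e_{t+1}&=Qe_t+L(x_{t+1}-x_t),
\end{align*}
where $a'_t\in\{a_t,a_{t+1}\}$. For every $\epsilon>0$ there is a $T$, independent of $t$ and of the play, such that $a_{t-T+1}=\cdots=a_t=a$ implies $\|(x_t-g(a),e_t)\|<\epsilon$.
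\end{lemma}

\begin{proof}
The vector $z_t:=(x_t,e_t)$ satisfies $z_{t+1}=Mz_t+h(a'_t)$, where
\[
M:=\begin{pmatrix}(1-\alpha)I&0\\-\alpha L&Q\end{pmatrix},\qquad
h(a):=\alpha\begin{pmatrix}g(a)\\Lg(a)\end{pmatrix}.
\]
The block triangular matrix $M$ has spectral radius below $1$, so $\sum_k\|M^k\|<\infty$. Since $z_1$ and $h$ take finitely many values, $z_t$ is bounded uniformly over all rounds and all plays. Thus, with $z(a):=(g(a),0)$, there is a constant $C$ such that $\|z_s-z(a)\|\leq C$ always holds.

Now $z(a)=Mz(a)+h(a)$, so each repetition of $a$ multiplies $z_s-z(a)$ by $M$. Hence $\|z_t-z(a)\|\leq C\|M^{T-1}\|$, which is below $\epsilon$ for large $T$.
\end{proof}

\end{document}
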